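\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eran}{\epsilon_{\mathrm{ran}}}
\newcommand{\edet}{\epsilon_{\mathrm{det}}}

\begin{document}
\title{Nonconvex Zeroth-Order Optimization under Biased Evaluations:
The Smallest Attainable Input-to-State Neighborhood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input-to-state stability turns a persistent gradient bias $\epsilon$ into a limiting error $\gamma(\epsilon)$. In zeroth-order optimization the bias lies in the function values, and $\epsilon$ depends on how the algorithm uses them. We determine, up to absolute constants, the smallest effective $\epsilon$ that any algorithm can achieve. For $L$-smooth nonconvex objectives on $\R^d$, evaluated $N$ times with bias at most $\Delta$, it is given by $\epsilon^2=L\Delta/\sqrt{N^{4/d}-1}$ for randomized algorithms and by $\epsilon^2=L\Delta/(N^{2/d}-1)$ for deterministic ones. The result covers general gains $\gamma$ and budgets from polynomial to exponential, provided that the problem parameters are at most exponential in $d$. Under the Polyak--\L{}ojasiewicz inequality it gives the minimax error floor in closed form. It also shows that two-point stochastic gradient descent with a tuned smoothing parameter reaches the smallest possible neighborhood, up to a factor $(\log N)^{1/4}$ in $\epsilon$, and that no deterministic method with a polynomial budget can match it in high dimension.
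\end{abstract}

\section{Introduction}
The starting point of this paper is the zeroth-order recursion
\begin{equation}
x_{n+1}=x_n-\alpha_n\,
\frac{\hat f(x_n+\lambda u_n)-\hat f(x_n-\lambda u_n)}{2\lambda}\,u_n .
\label{eq:zo}
\end{equation}
Here $\alpha_n$ is the step size, $u_n$ is a random direction and $\lambda>0$ is the smoothing parameter. Each measurement $\hat f$ of the objective $f:\R^d\to\R$ carries a systematic error of size at most $\Delta$, which repetition does not remove. Truncated simulations, model mismatch and rounding all produce errors of this kind.

Paul, Shenoy and Mahindrakar \cite{psm} analyze such recursions through the input-to-state stability (ISS) of
\begin{equation}
\dot x(t)\in-\nabla f(x(t))+\bar B(0,\epsilon),
\qquad \epsilon=\frac{b_1}{\lambda}+b_2\lambda ;
\label{eq:di}
\end{equation}
see also \cite{sontag,cjs,td}. If \eqref{eq:di} has gain $\gamma$, the cost ends up within $\gamma(\epsilon)$ of its minimum. They apply this to smooth objectives satisfying the Polyak--\L{}ojasiewicz (PL) inequality. They observe that no choice of $\lambda$ makes $\epsilon$ vanish, and they leave the role of $\lambda$ and the finite-time behavior open.

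The input $\epsilon$ in \eqref{eq:di} belongs to one particular estimator, so the ISS bound does not tell us whether the resulting neighborhood is forced by the measurements. We ask how small a neighborhood can be reached by \emph{any} algorithm that makes $N$ evaluations. The answer is expressed by the functions
\begin{equation}
\eran(M):=\left(\frac{L\Delta}{\sqrt{M^{4/d}-1}}\right)^{1/2},
\qquad
\edet(M):=\left(\frac{L\Delta}{M^{2/d}-1}\right)^{1/2},
\qquad M\ge2,
\label{eq:eps}
\end{equation}
where $L$ is the Lipschitz constant of $\nabla f$. For $M\le5^d$ they are of order $\sqrt{L\Delta}\,(d/\log M)^{1/4}$ and $\sqrt{L\Delta}\,(d/\log M)^{1/2}$, respectively. For larger $M$ both are of order $\sqrt{L\Delta}\,M^{-1/d}$.

Our contributions are the following.
\begin{itemize}
\item \textbf{Attainable Neighborhoods.}
Up to a polynomial overhead, $M$ evaluations suffice to reach the error $\gamma(C\eran(M))+7\Delta$ with randomization, and $\gamma(C\edet(M))+7\Delta$ without it (Theorem~\ref{thm:upper}). Coordinate differences give an input of order $\sqrt{L\Delta d}$ \cite{bccs}. The smoothing estimates used in \cite{rl,jlgj} lead to $\sqrt{L\Delta}\,d^{1/4}$, and error floors for kernel estimators under the PL inequality appear in \cite{lgs}. Averaging more samples does not reduce the bias of these linear estimators. We give a nonlinear estimator whose tolerance to bias grows with the sample size at the optimal rate.

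\item \textbf{Unavoidable Neighborhoods.}
We prove matching lower bounds for randomized and for deterministic algorithms (Theorems~\ref{thm:ran} and~\ref{thm:det}). The closest earlier results concern convex Lipschitz objectives \cite{sv,rl}, highly smooth strongly convex objectives \cite{loginov}, and second-order stationary points of general nonconvex objectives \cite{jlgj}. From this line of work we borrow the idea of hiding the solution in a cone about a random direction. The new ingredient is a nonconvex objective that does so while having a single critical point and a prescribed ISS gain. The deterministic bound combines this objective with Lipschitz extension and Lasry--Lions regularization.

\item \textbf{Minimax Error Floor.}
Together, the bounds show that a value bias $\Delta$ costs as much as a gradient bias of order $\eran(N)$ or $\edet(N)$ (Theorem~\ref{thm:main}). For PL objectives with condition number $\kappa$, the randomized and deterministic minimax errors are of order
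\[
\Delta+\frac{\kappa\Delta}{\sqrt{N^{4/d}-1}}
\qquad\text{and}\qquad
\Delta+\frac{\kappa\Delta}{N^{2/d}-1}.
\]
To our knowledge, neither order was known, even for polynomial $N$. We also deduce that the neighborhood reached by \eqref{eq:zo} is nearly optimal.
\end{itemize}

\section{Notation and Math Preliminaries}
Throughout, $d\ge2$, $\norm{\cdot}$ is the Euclidean norm and $\bar B(x,r)$ is a closed ball. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $f^\ast:=\inf f$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript. We write $A\asymp B$ for $cB\le A\le CB$.

An algorithm chooses each evaluation point from the earlier answers and finally returns a point $\hat x$. Only evaluations are counted. We use five standard facts.

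\begin{enumerate}
\item[(F1)] If $v$ is uniform on the unit sphere, $x\in\R^d$ and $0<\theta<1$, then
\[
\Prob\big(|\ip vx|>\theta\norm x\big)\le(1-\theta^2)^{(d-1)/2}.
\]
Indeed, the norm of the component of $v$ orthogonal to $x\neq0$ has density proportional to $t^{d-2}(1-t^2)^{-1/2}$. By rescaling, the mass of $[0,r]$ is at most $r^{d-1}$.

\item[(F2)] Every subset of a ball of radius $r$ in $\R^k$ contains an $\eta$-net of itself with at most $(1+2r/\eta)^k$ points.

\item[(F3)] If $u\sim\mathcal N(0,\mathbb I_d)$ and $A$ is $\Lambda$-Lipschitz, then $\Prob(A(u)\ge\E A(u)+t)\le e^{-t^2/(2\Lambda^2)}$ for $t>0$ \cite{blm}.

\item[(F4)] The intersections of two half-spaces of $\R^d$ form a class of VC dimension at most $Cd$. Hence, for $m$ independent samples from one distribution, the largest difference between empirical frequency and probability over this class has expectation at most $C\sqrt{d/m}$ \cite{versh}.

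\item[(F5)] A real $\ell$-Lipschitz function on a subset of $\R^d$ has an $\ell$-Lipschitz extension to $\R^d$. If $E_0$ is bounded and $\ell$-Lipschitz and $\tau>0$, then
\[
E(x):=\sup_y\inf_z\Big\{E_0(z)+\frac{\norm{z-y}^2}{4\tau}-\frac{\norm{y-x}^2}{2\tau}\Big\}
\]
is $\ell$-Lipschitz and $(1/\tau)$-smooth, and $|E-E_0|\le\tau\ell^2$ \cite{ll}. The extrema are attained with $\norm{z-y}\le4\tau\ell$ and $\norm{y-x}\le2\tau\ell$. Thus $E$ vanishes at distance greater than $6\tau\ell$ from the support of $E_0$.
\end{enumerate}

\section{Attainable Neighborhoods}
We begin with the hypotheses on the objective and on the measurements.

\begin{assumption}\label{ass:f}
The function $f$ is $L$-smooth and bounded below, and for some $\gamma\in\mathcal K_\infty$,
\begin{equation}
f(x)-f^\ast\le\gamma(\norm{\nabla f(x)}),\qquad\forall\,x\in\R^d.
\label{eq:gain}
\end{equation}
We denote this class of functions by $\mathcal C(L,\gamma)$.
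\end{assumption}

\begin{assumption}\label{ass:oracle}
An evaluation at $x$ returns a number $\hat f(x)$ with $|\hat f(x)-f(x)|\le\Delta$. The error may depend on the entire history and on the random choices of the algorithm.
\end{assumption}

Inequality \eqref{eq:gain} is the generalized PL condition of \cite{sontag,cjs}. It holds exactly when every solution of \eqref{eq:di} satisfies $\limsup_t f(x(t))-f^\ast\le\gamma(\epsilon)$, for every $\epsilon\ge0$. Sufficiency follows from $\frac{d}{dt}f\le-\norm{\nabla f}(\norm{\nabla f}-\epsilon)$. Necessity holds because $x$ is an equilibrium when $\epsilon=\norm{\nabla f(x)}$. The PL inequality is the case $\gamma(r)=r^2/(2\mu)$.

The main step is to find a descent direction when the directional differences are typically smaller than the bias. We use the measurements in \eqref{eq:zo}, but retain only their signs. These signs are reliable for the rare directions that are unusually well aligned with the gradient. Although we cannot identify those directions, a rule in the spirit of Tukey depth \cite{tukey} can exploit them.

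\begin{proposition}\label{prop:dir}
Let $f$ be $L$-smooth, let Assumption~\ref{ass:oracle} hold, and let $1\le a\le\sqrt d$. Put
\[
\epsilon^2=\frac{224\,L\Delta\sqrt d}{a},\qquad
\lambda=\frac{2\Delta}{\epsilon a},\qquad
m=\lceil Cd\,e^{28a^2}\rceil ,
\]
with $C$ sufficiently large. Draw independent $u_1,\dots,u_m\sim\mathcal N(0,\mathbb I_d)$, evaluate at $x\pm\lambda u_i$, and choose $z_i\in\{u_i,-u_i\}$ so that $\hat f(x+\lambda z_i)\ge\hat f(x-\lambda z_i)$. Let $\hat v$ minimize
\[
K(v'):=\#\{i:\ip{v'}{z_i}\le-a\}
\]
over unit vectors $v'$. If $\norm{\nabla f(x)}\ge\epsilon$, then $\ip{\hat v}{\nabla f(x)}\ge\frac12\norm{\nabla f(x)}$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Let $v=\nabla f(x)/\norm{\nabla f(x)}$ and $p=e^{-14a^2}$. We first show that $K(v)$ is small. The function
\[
A(u):=f(x+\lambda u)-f(x-\lambda u)-2\lambda\ip{\nabla f(x)}{u}
\]
is odd and satisfies $\norm{\nabla A(u)}\le2L\lambda^2\norm u$. If $i$ is counted in $K(v)$, then $A(z_i)\ge-2\Delta+2\lambda\epsilon a=2\Delta$. Therefore, whatever the errors are,
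\[
K(v)\le\#\{i:|A(u_i)|\ge2\Delta\}.
\]
Compose $A$ with the projection onto $\bar B(0,8\sqrt d)$. The result is odd, hence has mean zero, and it is Lipschitz with constant $16L\lambda^2\sqrt d=2\Delta/(7a)$. Applying (F3) to this function and to the norm gives
\[
\Prob(|A(u)|\ge2\Delta)\le2e^{-49a^2/2}+e^{-49d/2}\le3e^{-49a^2/2}\le p/16 .
\]
By Markov's inequality, $K(v)<mp/4$ with probability at least $3/4$.

Next, let $v'$ be a unit vector with $\ip v{v'}\le1/2$, so that $\norm{v-v'}\ge1$. Consider the wedge
\[
\mathcal W(v'):=\{u:\ip vu\ge a,\ \ip{v'}u\le-a\}.
\]
In a plane containing $v$ and $v'$, the wedge contains the unit disc centered at $2(a+1)(v-v')/\norm{v-v'}$. Its Gaussian measure is thus at least $\frac12e^{-(2a+3)^2/2}\ge p$. Since $m\ge Cd/p^2$, fact (F4) shows that, with probability at least $3/4$, every such wedge contains at least $mp/2$ of the $u_i$.

If $u_i\in\mathcal W(v')$, then $i$ is counted in $K(v')$ when $z_i=u_i$, and in $K(v)$ when $z_i=-u_i$. On the intersection of the two events we therefore have
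\[
K(v')\ge mp/2-K(v)>K(v).
\]
Hence no such $v'$ minimizes $K$.
\end{proof}

We now place this estimator, and two deterministic search patterns, in a descent loop. The loop and the first pattern follow familiar ideas from direct search \cite{klt} and from the approximation of the ball by polytopes \cite{bf}.

\begin{theorem}[Attainable Neighborhoods]\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:oracle} hold, with $f(0)-f^\ast\le h_0$ and $h_0\ge\Delta$. Put $N_0:=Cd\,h_0/\Delta$, with $C\ge1$ sufficiently large. For every $M\ge2$ there is a randomized algorithm that makes at most $N_0M$ evaluations and satisfies
\[
f(\hat x)-f^\ast\le\gamma\big(C\eran(M)\big)+7\Delta
\]
with probability at least $0.9$. There is also a deterministic algorithm with the same budget that always satisfies this bound with $\edet(M)$ in place of $\eran(M)$. Neither algorithm needs to know $\gamma$.
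\end{theorem}

\begin{proof}
We describe a round that starts at a point $x$, uses at most $CdM$ evaluations, and produces a list of evaluated trial points. For a suitable $\epsilon$ it has the following property, surely or with probability at least $1/2$:
\begin{equation}
f(x)-f^\ast>\gamma(\epsilon)+5\Delta
\quad\Longrightarrow\quad
f(z)\le f(x)-3\Delta\ \text{ for some trial point }z.
\label{eq:round}
\end{equation}
By \eqref{eq:gain}, the premise implies $\norm{\nabla f(x)}>\epsilon$. Note also that $M^{4/d}-1\le C\log M/d$ when $M\le5^d$.

\smallskip\noindent\textbf{Case 1: randomized, $M\le5^d$.}
Apply Proposition~\ref{prop:dir} with $a^2=\min\{d,\,1+(\log M)/28\}$. Then $m\le CdM$ and $\epsilon\le C\eran(M)$. The only trial point is $z=x-\frac{\epsilon}{2L}\hat v$. When the conclusion of the proposition holds, smoothness gives
\[
f(x)-f(z)\ge\frac{\epsilon^2}{4L}-\frac{\epsilon^2}{8L}\ge3\Delta .
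\]

\smallskip\noindent\textbf{Case 2: deterministic, $M\le5^d$.}
Let $k=\min\{d,\lceil\log_3M\rceil\}$ and $\epsilon^2=48L\Delta d/k$, so that $\epsilon\le C\edet(M)$. Split the coordinates into $\lceil d/k\rceil\le2d/k$ blocks of size at most $k$. On the unit sphere of each block choose a $1$-net with at most $3^k\le3M$ points. The trial points are $x-\sqrt{6\Delta/L}\,u$, with $u$ ranging over all the nets.

The component of $\nabla f(x)$ in some block has norm at least $\epsilon\sqrt{k/(2d)}$, and some net point $u$ makes an angle of at most $\pi/3$ with it. For this $u$ we have $\ip u{\nabla f(x)}\ge\sqrt{6L\Delta}$. The cost therefore drops by at least $6\Delta-3\Delta$.

\smallskip\noindent\textbf{Case 3: $M>5^d$.}
Put $\eta=\sqrt{\Delta/L}$, $r=\eta M^{1/d}/5\ge\eta$ and $\epsilon=5\Delta/r$. Then $\epsilon\le25\,\eran(M)\le25\,\edet(M)$. The trial points form an $\eta$-net of $\bar B(x,2r)$, which needs at most $M$ points by (F2).

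Let $y$ minimize $f(y)+\epsilon\norm{y-x}$ over $\bar B(x,r)$. If $y$ lies on the boundary, then $f(y)\le f(x)-5\Delta$. Otherwise $\norm{\nabla f(y)}\le\epsilon$, and the same inequality follows from \eqref{eq:gain} and the premise of \eqref{eq:round}. Choose a net point $z$ within $\eta$ of $y-\eta\nabla f(y)/\norm{\nabla f(y)}$, or of $y$ if the gradient vanishes. Then $\ip{\nabla f(y)}{z-y}\le0$ and $\norm{z-y}\le2\eta$. Hence $f(z)\le f(y)+2\Delta$, which proves \eqref{eq:round}.

\smallskip
The algorithm evaluates at $0$ and stores this point with its measured value. Each round starts from the stored point. Afterwards, the trial point with the smallest measured value replaces the stored point if that value is lower.

The stored value starts at most at $f^\ast+h_0+\Delta$, never increases, and is always at least $f^\ast-\Delta$. It drops by at least $\Delta$ whenever the conclusion of \eqref{eq:round} holds. Consequently, among any $J=\lfloor h_0/\Delta\rfloor+3$ rounds in which the implication \eqref{eq:round} is true, one starts from a point with $f(x)-f^\ast\le\gamma(\epsilon)+5\Delta$. Every later stored point has error at most $\gamma(\epsilon)+7\Delta$.

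In Cases 2 and 3 we return the stored point after $J$ rounds. In Case 1 the expected number of rounds needed to obtain $J$ successes is at most $2J$. Thus $20J$ rounds suffice with probability at least $0.9$.
\end{proof}

\begin{remark}\label{rem:stat}
Cases 1 and 2 use only the inequality $\norm{\nabla f(x)}>\epsilon$. For $M\le5^d$, the algorithms therefore visit a point with gradient norm at most $C\eran(M)$ (with probability at least $0.9$) or $C\edet(M)$ on every $L$-smooth $f$ with $f(0)-f^\ast\le h_0$, whether or not \eqref{eq:gain} holds.
\end{remark}

The next section shows that neither function in \eqref{eq:eps} can be improved.

\section{Unavoidable Neighborhoods}
The lower bounds require a growth condition on the gain.

\begin{assumption}\label{ass:gain}
The gain $\gamma\in\mathcal K_\infty$ is such that $\gamma(r)-r^2/(2\mu)$ is nondecreasing for some $\mu>0$. We write $\kappa:=L/\mu$.
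\end{assumption}

The PL gain satisfies this assumption, as does its sum with any function in $\mathcal K_\infty$. Some quadratic term is unavoidable, because every $L$-smooth function obeys $f-f^\ast\ge\norm{\nabla f}^2/(2L)$.

For a unit vector $v$ and $0<\theta<1$, define
\[
\mathcal V_v:=\{x\in\R^d:|\ip vx|\le\theta\norm x\}.
\]
By (F1), an algorithm that does not know $v$ is unlikely to leave this set. Both lower bounds rest on objectives that look radial on $\mathcal V_v$ and contain a long descending valley in the direction $v$. Their construction is given in the Appendix.

\begin{proposition}\label{prop:hard}
There is an absolute constant $C_1\ge1$ with the following property. Let Assumption~\ref{ass:gain} hold, let $g>0$, and let $\theta\in(0,1)$ satisfy $(1-\theta)\kappa\ge16C_1$. Put
\begin{equation}
\rho_0:=\frac{C_1g}{(1-\theta)L},\qquad\text{so that}\qquad\mu\rho_0\le\frac g{16}.
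\label{eq:rho}
\end{equation}
Then there exist a function $\bar f$ and, for each unit vector $v$, a function $f_v$ such that:
\begin{enumerate}
\item[(a)] $f_v$ and $\bar f$ are $(L/2)$-smooth and agree on $v^\perp$, with $\nabla\bar f(0)=0$ and $\nabla f_v(0)=-2gv$;
\item[(b)] $0\le f_v\le\gamma(\norm{\nabla f_v}/\sqrt2)$, and $f_v$ vanishes exactly at $x^\ast=r_0v$, where $r_0\ge g/(2\mu)$;
\item[(c)] $f_v\ge\gamma(g/2)$ on $\mathcal V_v\cup\bar B(0,3\rho_0)$;
\item[(d)] for $x\in\mathcal V_v$ we have $|f_v(x)-\bar f(x)|\le C\theta g\rho_0$, and $f_v(x)=\bar f(x)$ if in addition $\norm x\ge\rho_0$.
\end{enumerate}
\end{proposition}

In what follows, $c_0:=1/(32C_1)$.

\begin{theorem}[Randomized Algorithms]\label{thm:ran}
Let Assumption~\ref{ass:gain} hold, let $N\ge1$ and $M=(8N)^{d/(d-1)}$, and suppose that $M^{2/d}\le c_0\kappa$. Put $\epsilon=\eran(M)$. For every randomized algorithm with $N$ evaluations there exist
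\begin{itemize}
\item $f\in\mathcal C(L,\gamma)$ with a unique minimizer $x^\ast$ and $f(0)-f^\ast\le\gamma(\epsilon)$, and
\item a continuous function $e:\R^d\to[-\Delta,\Delta]$,
\end{itemize}
such that, with probability at least $1/2$, the run on $\hat f=f+e$ satisfies
\begin{equation}
f(x)-f^\ast\ge\gamma(c\epsilon)\ \text{ at $\hat x$ and at every evaluated point},
\qquad\norm{\hat x-x^\ast}\ge c\epsilon/\mu .
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
Let $Q=M^{2/d}$ and $\theta^2=1-1/Q$. Since $1-\theta\ge1/(2Q)$, Proposition~\ref{prop:hard} applies. Take $g=c_1\epsilon$ with $c_1\le1/3$. By (a) and (b), $f_v\in\mathcal C(L,\gamma)$ and $f_v(0)\le\gamma(\epsilon)$. By (d), on $\mathcal V_v$,
\[
|f_v-\bar f|\le\frac{C\theta g^2}{(1-\theta)L}
\le\frac{Cg^2}{L}\sqrt{Q^2-Q}\le Cc_1^2\Delta .
\]
Fix $c_1$ so that the right side is at most $\Delta$. Let $e_v$ be $\bar f-f_v$ truncated to $[-\Delta,\Delta]$. Then $f_v+e_v=\bar f$ on $\mathcal V_v$.

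Fix the random choices of the algorithm and run it on $\bar f$. This gives at most $N+1$ points, including $\hat x$, none of which depends on $v$. Now draw $v$ uniformly. By (F1), some point lies outside $\mathcal V_v$ with probability at most $(N+1)/(8N)\le1/4$. By (F1) and symmetry, $\ip v{\hat x}>\frac{\sqrt3}2\norm{\hat x}$ with probability at most $2^{-d}\le1/4$.

Outside these two events, induction on the evaluations shows that the run on $f_v+e_v$ coincides with the run on $\bar f$. Property (c) gives $f_v\ge\gamma(g/2)$ at all its points, and $\norm{\hat x-r_0v}\ge r_0/2\ge g/(4\mu)$. By Fubini's theorem, there is a fixed $v$ for which this happens with probability at least $1/2$ over the random choices of the algorithm.
\end{proof}

Against a deterministic algorithm, the objective may depend on the evaluation points. Most of the discrepancy $f_v-\bar f$ can then be removed by changing the objective, which reduces the required bias from order $\theta g^2/L$ to order $\theta^2g^2/L$. The pairing of a random projection with Lipschitz extension goes back to \cite{jl}.

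\begin{theorem}[Deterministic Algorithms]\label{thm:det}
For deterministic algorithms, Theorem~\ref{thm:ran} holds with $\epsilon=\edet(M)$, and \eqref{eq:lower} holds surely.
\end{theorem}

\begin{proof}
Let $Q=M^{2/d}$ and $\theta^2=1-Q^{-2}\le2(Q-1)$. Let $\theta_0\le1/2$ be a small absolute constant, fixed below. If $\theta>\theta_0$, then $\eran(M)\le\edet(M)\le C\eran(M)$, and Theorem~\ref{thm:ran} gives the claim.

Assume $\theta\le\theta_0$. Apply Proposition~\ref{prop:hard} with $g=c_2\epsilon$ and $c_2\le1/3$. Then $g/L\le\rho_0\le2C_1g/L$. Run the algorithm on $\bar f$, and let $S$ consist of the origin, the evaluated points and the output. There are at most $3N^2$ pairs in $S$, while $(1-\theta^2)^{(d-1)/2}=(8N)^{-2}$. By (F1), there is a unit vector $v$ with
\begin{equation}
|\ip v{x-x'}|\le\theta\norm{x-x'},\qquad\forall\,x,x'\in S.
\label{eq:pairs}
\end{equation}
In particular, $S\subset\mathcal V_v$.

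\smallskip\noindent\textbf{Step 1: the discrepancy has a small Lipschitz constant on $S$.}
Let $D=f_v-\bar f$. By (a), $D$ is $L$-smooth, vanishes on $v^\perp$, and satisfies $\norm{\nabla D}\le Cg$ on $\bar B(0,2\rho_0)$. The component of $\nabla D(y)$ orthogonal to $v$ vanishes on $v^\perp$, so its norm is at most $L|\ip vy|$. On a segment joining $x,x'\in S\cap\bar B(0,2\rho_0)$ this is at most $2L\theta\rho_0\le C\theta g$. Integrating along the segment and using \eqref{eq:pairs}, we get
\[
|D(x)-D(x')|\le\ell\norm{x-x'},\qquad\ell:=C_2\theta g .
\]
Fix $\theta_0$ so that $\ell\le g/20$.

\smallskip\noindent\textbf{Step 2: a smooth correction.}
Define $E_0=D$ on $S$ and $E_0=0$ on $\{\norm x\ge2\rho_0\}$. By (d) this is consistent, and $E_0$ is nonzero only at points $x\in S$ with $\norm x<\rho_0$. At these points $|E_0(x)|\le\ell\rho_0$, by Step 1 with $x'=0$. Hence $E_0$ is $\ell$-Lipschitz on its domain.

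Extend it and regularize it by (F5) with $\tau=2/L$. The resulting function $E$ is $\ell$-Lipschitz and $(L/2)$-smooth. It vanishes outside $\bar B(0,3\rho_0)$, because $6\tau\ell\le g/L\le\rho_0$. Using \eqref{eq:rho},
\begin{equation}
\norm{\nabla E}\le\frac g{20},\qquad|E|\le3\ell\rho_0\le\frac{g^2}{100\mu}.
\label{eq:E}
\end{equation}
Set $f:=f_v-E$, which is $L$-smooth. On $S$,
\[
|f-\bar f|=|E_0-E|\le\frac{2\ell^2}{L}\le\frac{C(Q-1)g^2}{L}\le\Delta ,
\]
once $c_2$ is small enough. Let $e$ be $\bar f-f$ truncated to $[-\Delta,\Delta]$. The run on $f+e$ is then the run on $\bar f$.

\smallskip\noindent\textbf{Step 3: the gain is preserved.}
Outside $\bar B(0,3\rho_0)$ we have $f=f_v$. Inside this ball, (c), \eqref{eq:E} and Assumption~\ref{ass:gain} give
\[
f\ge\gamma(g/2)-\frac{g^2}{100\mu}\ge\gamma(g/4)>0 .
\]
Thus $f^\ast=0$, and $x^\ast=r_0v$ is the unique minimizer. For $x$ in the ball, put $t=\gamma^{-1}(f_v(x))\ge g/2$. By (b), $\norm{\nabla f(x)}\ge\sqrt2\,t-g/20\ge1.3\,t$. Therefore
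\[
\gamma(\norm{\nabla f(x)})\ge\gamma(t)+\frac{0.69\,t^2}{2\mu}
\ge f_v(x)+\frac{g^2}{100\mu}\ge f(x).
\]
Hence $f\in\mathcal C(L,\gamma)$, and $f(0)\le\gamma(3g)\le\gamma(\epsilon)$. Finally, $f\ge\gamma(g/4)$ on $S$, and $\norm{\hat x-x^\ast}\ge r_0/2$ because $\hat x\in\mathcal V_v$ and $\theta\le1/2$.
\end{proof}

\begin{remark}
By \eqref{eq:gain} and \eqref{eq:lower}, every evaluated point has gradient norm at least $c\epsilon$. The gradient levels in Remark~\ref{rem:stat} are thus optimal as well, up to the overhead $N_0$. Theorem~\ref{thm:ran} remains valid if independent noise is added to the evaluations, since the algorithm could generate that noise itself.
\end{remark}

\section{Applying Theorems \ref{thm:upper}--\ref{thm:det} to Determine the Minimax Error Floor}
Let $\mathcal E_{\mathrm{ran}}(N)$ be the infimum of all $h$ for which some randomized algorithm with $N$ evaluations achieves $f(\hat x)-f^\ast\le h$ with probability at least $0.9$. This is required for every $f\in\mathcal C(L,\gamma)$ with $f(0)-f^\ast\le h_0$, and for all errors allowed by Assumption~\ref{ass:oracle}. Define $\mathcal E_{\mathrm{det}}(N)$ in the same way for deterministic algorithms. Recall that $N_0=Cd\,h_0/\Delta$.

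\begin{theorem}[Minimax Error Floor]\label{thm:main}
There are absolute constants $\kappa_0,c_3>0$ such that the following holds. Let Assumption~\ref{ass:gain} hold, with $\kappa_0\le\kappa\le2^d$, $1\le h_0/\Delta\le2^d$ and $N\ge N_0^2$.
\begin{enumerate}
\item[(i)] Let $\bullet$ stand for $\mathrm{ran}$ or $\mathrm{det}$. If $N^{2/d}\le c_3\kappa$ and $h_0\ge\gamma(\epsilon_\bullet(N))$, then
\[
\gamma\big(c\,\epsilon_\bullet(N)\big)\le\mathcal E_\bullet(N)\le\gamma\big(C\epsilon_\bullet(N)\big).
\]
\item[(ii)] If $\gamma(r)=r^2/(2\mu)$ and $h_0\ge d\kappa\Delta$, then, with no upper restriction on $N$,
\[
\mathcal E_{\mathrm{ran}}(N)\asymp\Delta+\frac{\kappa\Delta}{\sqrt{N^{4/d}-1}},
\qquad
\mathcal E_{\mathrm{det}}(N)\asymp\Delta+\frac{\kappa\Delta}{N^{2/d}-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $t>0$ we have $e^t-1\asymp\min\{t,1\}e^t$. Hence $\epsilon_\bullet(M)\asymp\epsilon_\bullet(N)$ whenever
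\begin{equation}
\log M\asymp\log N\qquad\text{and}\qquad|\log M-\log N|\le Cd .
\label{eq:compare}
\end{equation}
The number $M=N/N_0\ge2$ satisfies \eqref{eq:compare}, since $N\ge N_0^2$ and $\log N_0\le Cd$. Theorem~\ref{thm:upper} thus gives
\begin{equation}
\mathcal E_\bullet(N)\le\gamma\big(C\epsilon_\bullet(N)\big)+7\Delta .
\label{eq:up}
\end{equation}

Suppose $N^{2/d}\le c_3\kappa$ with $c_3\le1$. Then $\epsilon_\bullet(N)^2\ge\mu\Delta$. By Assumption~\ref{ass:gain}, the term $7\Delta$ is absorbed on replacing $C$ by $C+4$. Moreover $\log N\le d^2$, so $M=(8N)^{d/(d-1)}$ also satisfies \eqref{eq:compare}. In particular $M^{2/d}\le CN^{2/d}\le c_0\kappa$ if $c_3$ is small. Since $M\ge N$, the objectives of Theorems~\ref{thm:ran} and~\ref{thm:det} have initial error at most $\gamma(\epsilon_\bullet(N))\le h_0$. This proves (i).

In (ii), the upper bounds are \eqref{eq:up}, and $\gamma(\epsilon_\bullet(N))\le d\kappa\Delta\le h_0$. If $N^{2/d}\le c_3\kappa$, part (i) bounds $\mathcal E_\bullet(N)$ below by a constant times the second term. If $N^{2/d}>c_3\kappa$, that term is at most $C\Delta$, provided $\kappa_0\ge4/c_3$. It remains to show that $\mathcal E_\bullet(N)\ge\Delta/8$ for every $N$.

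For a fixed unit vector $v$, consider
\[
f_\pm(x)=\tfrac L4\norm x^2\pm\Delta\sin\!\big(\ip vx\sqrt{L/(4\Delta)}\big).
\]
These functions are $L$-smooth and $(L/4)$-strongly convex, so they satisfy the PL inequality with constant $\mu\le L/4$. Their minima lie in $[-\Delta,-\Delta/8]$, where the upper bound comes from one gradient step at $0$. The answers $\frac L4\norm x^2$ are admissible for both. Since $f_++f_-\ge0$, every output has error at least $\Delta/8$ for one of the two functions. Hence one of them produces this error with probability at least $1/2$.
\end{proof}

\begin{remark}
The PL inequality implies $f-f^\ast\ge\frac\mu2\operatorname{dist}(\cdot,\arg\min f)^2$ \cite{kns}. In the PL case, the hard objectives therefore satisfy all three hypotheses that \cite[Section V]{psm} places on $f$. By \eqref{eq:lower}, the smallest attainable distance to the minimizers is of order $\epsilon_\bullet(N)/\mu$ in the range of part (i).

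For convex objectives, an error of order $d\Delta$ is attainable with polynomially many evaluations \cite{blnr}. Part (ii) forces an error of order $\kappa\Delta\sqrt{d/\log N}$ for $N\le5^d$, which is larger once $\kappa\gg\sqrt{d\log N}$. Under biased evaluations, the PL inequality is thus not a substitute for strong convexity.
\end{remark}

\section{Applying Theorem \ref{thm:ran} to Assess Two-Point Stochastic Gradient Descent}
We return to \eqref{eq:zo}, with $u_n\sim\mathcal N(0,\mathbb I_d)$ independent of the past. Each measurement now equals $f$, plus an arbitrary error of size at most $\Delta$, plus noise. Given the past and $u_n$, the noise has mean zero and uniformly bounded variance.

The following statement uses only standard tools \cite{ns,rl,rs}, and its PL case corresponds to the conclusion of \cite[Section V]{psm}. We include it to make the constants in \eqref{eq:di} explicit.

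\begin{proposition}\label{prop:sgd}
Let $f\in\mathcal C(L,\gamma)$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Then the iterates of \eqref{eq:zo} satisfy
\[
\limsup_{n\to\infty}f(x_n)-f^\ast\le\gamma(\epsilon)\quad\text{a.s.},
\qquad\epsilon=\frac\Delta\lambda+L\sqrt d\,\lambda .
\]
\end{proposition}

\begin{proof}
By Gaussian integration by parts, the exact function values contribute $\E\nabla f(x+\lambda u)$ to the conditional mean of the estimator at $x_n=x$. This is within $L\lambda\sqrt d$ of $\nabla f(x)$. Along any unit vector $w$, the bounded errors contribute at most $(\Delta/\lambda)\E|\ip wu|\le\Delta/\lambda$. The bias is thus at most $\epsilon$. The conditional second moment is at most a constant times $1+\norm{\nabla f(x)}^2$.

Let $\varphi(t)=0$ for $t\le0$ and $\varphi'(t)=\min\{t,1\}$ for $t>0$. Put $V=\varphi(f-f^\ast-\gamma(\epsilon))$. The inequality $\norm{\nabla f}^2\le2L(f-f^\ast)$ shows that $\nabla V$ is Lipschitz and that $\norm{\nabla f}^2$ is at most a constant times $1+V$. Writing $\mathcal F_n$ for the past, we obtain, for some finite $K_1$,
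\[
\E[V(x_{n+1})\mid\mathcal F_n]\le(1+K_1\alpha_n^2)V(x_n)+K_1\alpha_n^2-\alpha_nZ(x_n),
\]
where $Z=\varphi'(f-f^\ast-\gamma(\epsilon))\norm{\nabla f}(\norm{\nabla f}-\epsilon)$. By \eqref{eq:gain}, $Z$ is nonnegative, and it is bounded away from zero on $\{V\ge t\}$ for each $t>0$. By the Robbins--Siegmund theorem, $V(x_n)$ converges and $\sum\alpha_nZ(x_n)<\infty$ almost surely. Since $\sum\alpha_n=\infty$, the limit is zero.
\end{proof}

The bound is smallest at $\lambda=\sqrt{\Delta/L}\,d^{-1/4}$, where $\epsilon=2\sqrt{L\Delta}\,d^{1/4}$. Let Assumption~\ref{ass:gain} hold with $\kappa$ above an absolute constant. By Theorem~\ref{thm:ran}, no algorithm with $2\le N\le5^d$ evaluations improves this input by more than a factor $C(\log N)^{1/4}$. By Theorem~\ref{thm:det}, every deterministic algorithm with a budget polynomial in $d$ has an input larger by a factor of order at least $d^{1/4}/\sqrt{\log d}$. This applies to deterministic finite-difference, interpolation and pattern-search methods alike.

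\section{Conclusion}
We have identified the gradient bias that is equivalent to a given bias in function values, as a function of the dimension, the budget and the use of randomization. This determines the smallest attainable ISS neighborhood for general gains, and the minimax error floor for PL objectives.

The bounds match when $N\ge N_0^2$, $\kappa$ exceeds an absolute constant, and $\kappa$ and $h_0/\Delta$ are at most exponential in $d$. We have not determined the floor outside this range, and the absolute constants are not optimized. It also remains open whether the direction in Proposition~\ref{prop:dir} can be computed in time polynomial in the sample size.

\appendices
\section{Proof of Proposition \ref{prop:hard}}
We take $f_v=\chi(2R)$, where the scalar profile $\chi$ encodes the gain and $R$ behaves like a distance to $x^\ast$.

\subsubsection*{The profile}
Define
\[
\tilde\gamma(r)=\frac{r^2}{2\mu}+\min\Big\{1,\frac{16r^2}{g^2}\Big\}\Big(\gamma(r)-\frac{r^2}{2\mu}\Big).
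\]
Then $\tilde\gamma\le\gamma$, with equality on $[g/4,\infty)$. Also $\tilde\gamma(r)=O(r^2)$ near $0$, and $\tilde\gamma(r)-r^2/(2\mu)$ is nondecreasing. Hence $\sigma(t):=\int_0^tr^{-1}\,d\tilde\gamma(r)$ is finite and continuous, and $\sigma(t)-\sigma(t')\ge(t-t')/\mu$ for $t\ge t'$.

Let $\chi(0)=0$ and $\chi'=\sigma^{-1}$. Then $\chi'$ is strictly increasing and $\mu$-Lipschitz, with $\chi'(0)=0$. Since $\chi(\sigma(t))=\int_0^tr\,d\sigma(r)=\tilde\gamma(t)$, we have
\begin{equation}
\chi=\tilde\gamma\circ\chi'.
\label{eq:chi}
\end{equation}
Set $r_0=\sigma(g)/2\ge g/(2\mu)$ and $x^\ast=r_0v$, so that $\chi'(2r_0)=g$.

\subsubsection*{The function $R$}
Put $\delta=(1-\theta)/8$ and $b=\delta\rho_0=C_1g/(8L)$. For $x\in\R^d$ write
\[
\rho=\norm x,\qquad s=\ip vx,\qquad\rho_\ast=\norm{x-x^\ast},\qquad
w=b+\delta\rho,\qquad q=\frac{\rho-s}{w}.
\]
Let $\Psi=1$ on $[0,1]$, $\Psi(t)=\cos^2(\pi(t-1)/2)$ on $[1,2]$, and $\Psi=0$ on $[2,\infty)$. Then $\Psi'$ is nonpositive and Lipschitz, and $(\Psi')^2=\pi^2\Psi(1-\Psi)$. With $\psi=\Psi(q)$, define
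\[
R:=\psi\rho_\ast+(1-\psi)(r_0+b+\rho),\qquad W:=r_0+b+\rho-\rho_\ast .
\]
The triangle inequality gives
\begin{equation}
b\le W\le b+2\rho,\qquad r_0-\rho\le\rho_\ast\le R\le r_0+b+\rho .
\label{eq:R}
\end{equation}
Since $q$ vanishes at $0$ and at $x^\ast$, we have $R=\rho_\ast$ near both points. Thus $R$ has a locally Lipschitz gradient away from $x^\ast$.

On $\{q\ge1\}$ we have $w\le\rho-s$. The function $\rho-s$ is $2$-Lipschitz and vanishes at $0$ and $x^\ast$. Hence, on this set,
\begin{equation}
w\le2\rho,\qquad w\le2\rho_\ast,\qquad W\le4\rho .
\label{eq:w}
\end{equation}

\subsubsection*{Lower bound on $\nabla R$}
Outside $T:=\{1\le q\le2\}$ we have $\norm{\nabla R}=1$, except at $x^\ast$. On $T$, let $\nu=x/\rho$ and $\nu_\ast=(x-x^\ast)/\rho_\ast$. Differentiation gives
\begin{equation}
w\nabla q=(1-q\delta)\nu-v,\qquad
\nabla R=(1-\psi)\nu+\psi\nu_\ast+W|\Psi'(q)|\nabla q .
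\label{eq:grad}
\end{equation}
Since $\ip\nu v=1-qw/\rho$ and $q\delta\le1/4$,
\[
\ip{w\nabla q}{\nu}=\frac{qb}{\rho}\ge0,\qquad
\ip{w\nabla q}{v}\le0,\qquad
\norm{w\nabla q}^2=q^2\delta^2+2(1-q\delta)\frac{qw}{\rho}.
\]
The first two relations imply $\ip{\nabla q}{\nu_\ast}\ge0$, because $x-x^\ast=\rho\nu-r_0v$. The third, together with $q^2\delta^2\le\delta\le w/\rho$, gives
\begin{equation}
\frac1{w\rho}\le\norm{\nabla q}^2\le\frac5{w\rho}.
\label{eq:dq}
\end{equation}
By the law of cosines and \eqref{eq:R},
\[
\norm{\nu-\nu_\ast}^2
=\frac{(r_0+\rho-\rho_\ast)(r_0-\rho+\rho_\ast)}{\rho\rho_\ast}\le\frac{2W}{\rho}.
\]
In the expansion of $\norm{\nabla R}^2$, the cross term involving $\nabla q$ is nonnegative. Therefore
\begin{align*}
\norm{\nabla R}^2
&\ge1-\psi(1-\psi)\norm{\nu-\nu_\ast}^2+\pi^2\psi(1-\psi)W^2\norm{\nabla q}^2\\
&\ge1+\psi(1-\psi)\frac W\rho\Big(\frac{\pi^2W}{w}-2\Big).
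\end{align*}
If $W\ge\rho$, then $w\le2W$ and the last term is nonnegative. If $W<\rho$, that term is at least $-1/2$. Hence
\begin{equation}
\norm{\nabla R}\ge1/\sqrt2\qquad\text{on }\R^d\setminus\{x^\ast\}.
\label{eq:low}
\end{equation}

\subsubsection*{Upper bounds on $\nabla R$ and $\nabla^2R$}
On $T$, relations \eqref{eq:w}--\eqref{eq:dq} give $\norm{\nabla R}\le1+C\sqrt{\rho/w}\le C/\sqrt\delta$. Differentiating the first identity in \eqref{eq:grad} gives
\[
w\norm{\nabla^2q}\le2\delta\norm{\nabla q}+\frac1\rho\le\frac3\rho .
\]
Thus $\norm{\nabla\psi}\le C/w$ and $\norm{\nabla^2\psi}\le C/(w\rho)$ almost everywhere on $T$. Since $R=r_0+b+\rho-\psi W$ and $\norm{\nabla W}\le2$,
\[
\norm{\nabla^2R}\le\frac1\rho+\frac1{\rho_\ast}+4\norm{\nabla\psi}+W\norm{\nabla^2\psi}\le\frac Cw .
\]
On $\{q>2\}$ we have $\norm{\nabla^2R}=1/\rho\le2/w$. So there is an absolute constant $C_0\ge1$, independent of $C_1$, such that
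\begin{equation}
\norm{\nabla R}^2\le C_0/\delta\ \text{ on }\R^d\setminus\{x^\ast\},
\qquad
\norm{\nabla^2R}\le C_0/w\ \text{ a.e. on }\{q\ge1\}.
\label{eq:high}
\end{equation}
We fix $C_1:=64C_0$. Then $b=8C_0g/L$ and $\delta\kappa\ge128C_0$.

\subsubsection*{Verification of (a)--(d)}
Let $f_v=\chi(2R)$. It depends on $x$ and $v$ only through $\rho$ and $s$. Let $\bar f$ be the same expression with $s=0$. This function is radial, does not depend on $v$, and equals $f_v$ on $v^\perp$.

(a) On $\{q<1\}$ we have $f_v=\chi(2\rho_\ast)$, which is $4\mu$-smooth, and $4\mu\le L/2$. In particular $\nabla f_v(0)=-2gv$. On $\{q\ge1\}$, \eqref{eq:R} gives $\chi'(2R)\le g+2\mu(b+\rho)\le g+2\mu w/\delta$. By \eqref{eq:high}, almost everywhere on this set,
\[
\norm{\nabla^2f_v}\le4\mu\norm{\nabla R}^2+2\chi'(2R)\norm{\nabla^2R}
\le\frac{8C_0\mu}{\delta}+\frac{2C_0g}{b}\le\frac L2 .
\]
As $\nabla f_v$ is locally Lipschitz, $f_v$ is $(L/2)$-smooth. Its restriction to a line through $0$ in $v^\perp$ is even and $(L/2)$-smooth. Hence the radial extension $\bar f$ of this restriction is $(L/2)$-smooth, with $\nabla\bar f(0)=0$.

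(b) By \eqref{eq:low}, $\norm{\nabla f_v}\ge\sqrt2\,\chi'(2R)$, and the inequality follows from \eqref{eq:chi}. By \eqref{eq:R}, $R$ vanishes only at $x^\ast$.

(c) On $\bar B(0,3\rho_0)$, \eqref{eq:R} gives $|R-r_0|\le4\rho_0$. By \eqref{eq:rho},
\begin{equation}
|\chi'(2R)-g|\le8\mu\rho_0\le g/2 .
\label{eq:slope}
\end{equation}
If $x\in\mathcal V_v$ and $\rho\ge\rho_0$, then $\rho-s\ge8\delta\rho$ and $w\le2\delta\rho$. Thus $q\ge4$, $R=r_0+b+\rho$ and $\chi'(2R)\ge g$. In both cases \eqref{eq:chi} yields $f_v\ge\gamma(g/2)$.

(d) Let $x\in\mathcal V_v$, and let $\bar x$ be a point nearest to $x$ among the points of $v^\perp$ with norm $\rho$. Then $\bar f(x)=f_v(\bar x)$ and $\norm{x-\bar x}\le\sqrt2\,\theta\rho$. If $\rho\ge\rho_0$, the computation in (c) gives $R(x)=R(\bar x)$.

Let $\rho<\rho_0$. If $\theta\le1/2$, then $\delta\ge1/16$, and \eqref{eq:high} gives $|R(x)-R(\bar x)|\le C\theta\rho_0$. If $\theta>1/2$, then \eqref{eq:R} gives $|R(x)-R(\bar x)|\le3\rho_0\le6\theta\rho_0$. By \eqref{eq:slope} and the monotonicity of $\chi'$,
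\[
|f_v(x)-\bar f(x)|\le3g\,|R(x)-R(\bar x)|\le C\theta g\rho_0 .
\]
This completes the proof. \hfill$\square$

\end{document}
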